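# The Exact Modulus of Continuity of POMDP Value Functions, and Sharp Grid Bounds without Discounting

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the exact worst-case modulus of continuity of the optimal cost function of a Partially Observable Markov Decision Process (POMDP), given the discount factor, the range of the one-step costs and a bound on the optimal cost. The result covers every discount factor $\alpha\in(0,1]$, and so includes Stochastic Shortest-Path problems in belief space. For these problems the modulus has order $\rho\log(1/\rho)$, while no common modulus exists if zero costs are allowed. It follows that a grid of mesh $\epsilon$ has error $O(\epsilon\log(1/\epsilon))$ when the goal is visible and $O(\epsilon\log^2(1/\epsilon))$ in general. We find the best leading constant in both cases. We also bound the loss of the policies computed by Bonet's real-time algorithm, a question left open in his paper.

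## 1. Introduction

An agent that cannot see the state of a system acts on a probability distribution over states, called a belief. There are infinitely many beliefs, so many planning algorithms replace each one by a nearby point of a finite grid. The accuracy of these algorithms depends on how fast the optimal cost $J^*$ can vary with the belief.

Bonet (n.d.), extending Bonet (2002), studies this question for POMDPs whose controls have preconditions. He uses a metric $\rho$ that separates beliefs with different supports. His main theorem states that, for $\alpha<1$ and nearby beliefs,
$$|J^*(x)-J^*(y)|\le \frac{\|g\|}{1-\alpha}\,\rho(x,y)^\gamma ,$$
where $\|g\|$ bounds the one-step costs and the exponent $\gamma<1$ tends to zero as $\alpha\to1$. It is now standard that one may take $\gamma=1$. Both bounds diverge as $\alpha\to1$, so they say nothing about Stochastic Shortest-Path (SSP) problems. These are the problems addressed by Bonet's second algorithm, whose error he leaves open.

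We replace the theorem by an exact one that remains valid at $\alpha=1$. Suppose that the costs outside the goal lie in $[a,b]$, with $a>0$, and that $J^*\le D$. We give a formula for the supremum of $|J^*(x)-J^*(y)|$ over all such problems and all beliefs with $\rho(x,y)\le2\tau$. With $\kappa=b/a$, the formula implies
$$|J^*(x)-J^*(y)|\le D\tau\Big[1+\kappa\ln\Big(1+\frac{1-\tau}{\kappa\tau}\Big)\Big].$$
This bound does not depend on the discount factor or on the numbers of states, controls and observations. For unit costs it is $D\tau\ln(e/\tau)$. We then use the theorem to obtain sharp error bounds for grids in undiscounted problems.

Section 2 gives the definitions and reviews earlier work. Section 3 contains the main theorem. Section 4 treats arbitrary grids, and Section 5 treats the real-time algorithm. Section 6 concludes.

## 2. Preliminaries

### 2.1 POMDPs and Stochastic Shortest-Path Problems

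A POMDP has a set $S$ of $n$ states, finite control sets $U(i)$, a finite set of observations, transition and observation probabilities, costs $g(i,u)$, and a discount factor $\alpha\in(0,1]$. One state $t$, the goal, is absorbing and has cost zero. Except in Theorem 5, we assume
$$0<a\le g(i,u)\le b\qquad(i\ne t).$$
Every discounted POMDP can be put in this form by adding an unreachable goal and adding a constant to the other costs. This does not change differences of values.

The controls available at a belief $x$ are $U(x)=\bigcap_{x(i)>0}U(i)$, and $g(x,u)=\sum_i x(i)g(i,u)$. After control $u$, observation $o$ has probability $p(x,u,o)$ and leads to the Bayesian update $x_u^o$. The support of $x_u^o$ depends only on $u$, $o$ and the support of $x$. We write $\mathbf 1_i$ for the belief concentrated at $i$, and we put $x_t=\mathbf 1_t$ and $s(x)=1-x(t)$.

The belief space $B$ consists of all beliefs whose support lies in a given family. The family contains $\{t\}$ and is closed under updates, and $U(x)\neq\emptyset$ on $B$. The usual choice is the family of all supports. The goal is *visible* if $x(t)\in\{0,1\}$ on $B$. Bonet's metric is
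$$\rho(x,y)=\begin{cases}\sum_i|x(i)-y(i)|&\text{if $x$ and $y$ have the same support,}\\ 2&\text{otherwise.}\end{cases}$$

Let $\Pi_A$ be the set of deterministic history-dependent policies that respect the preconditions when the initial support is $A$. Let $v_\pi(i)\in[0,\infty]$ be the expected discounted cost of $\pi$ from state $i$. For $x$ with support $A$,
$$J^*(x)=\inf_{\pi\in\Pi_A}\sum_{i\in A}x(i)v_\pi(i).\tag{1}$$
Randomized policies do not lower this infimum. The DP operator is
$$(TJ)(x)=\min_{u\in U(x)}\Big\{g(x,u)+\alpha\sum_o p(x,u,o)J(x_u^o)\Big\}.$$
We use three standard facts about problems with nonnegative costs and finitely many controls (Bertsekas, 1995, Vol. II, Ch. 3). The optimal cost is a fixed point of the DP operator, it is the limit of Value Iteration started at zero, and a policy that is greedy for it is optimal.

Throughout, $D$ is an upper bound for $J^*$ on $B$, chosen so that $a<D$ and $(1-\alpha)D\le b$. We put
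$$q=1-a/D\in(0,1).$$
Then
$$a\,s(x)\le g(x,u)\le b\,s(x),\qquad a\,s(x)\le J^*(x)\le D\,s(x).\tag{2}$$
Only the last inequality needs an argument. By (1) and $v_\pi(t)=0$, the ratio $J^*(x)/s(x)$ does not change when we vary $x(t)\in(0,1)$ and rescale the other coordinates. Now let $x(t)\to0$.

When $\alpha=1$ we make Bonet's assumption

**(A1′)** from every belief in $B$, some policy reaches $x_t$ in finite time with probability one.

Lemma 1 below shows that a finite $D$ then exists.

### 2.2 Earlier Results

For $\alpha<1$, the representation (1), which goes back to Smallwood and Sondik (1973), gives the Lipschitz bound $b\rho/(2(1-\alpha))$. Bounds of this kind underlie the analysis of point-based methods (Pineau, Gordon, & Thrun, 2006; Hsu, Lee, & Rong, 2007). Kara and Yüksel (2024) survey results on regularity and quantization.

For $\alpha=1$, Patek (2001) proves convergence of exact dynamic programming when the goal is visible, and Hansen (2011) derives suboptimality bounds from Bellman residuals. Chatterjee, Chmelík, Gupta and Kanodia (2016) approximate the optimal cost by planning for a finite horizon and then choosing allowed controls at random. Horák, Bošanský and Chatterjee (2018) give a convergent heuristic search algorithm. They point out that the discretization-based RTDP-Bel (Bonet & Geffner, 2009) has no convergence guarantee. Asadi, Chatterjee and Lurie (2026) combine support-preserving grids with a finite horizon for revealing POMDPs.

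Uniform continuity of a bounded $J^*$ follows from concavity (Gale, Klee, & Rockafellar, 1968), but that argument gives no rate. We know of no earlier sharp modulus or sharp grid bound for the undiscounted problem.

We borrow two ideas. One is to abandon a policy at a deadline, as Chatterjee et al. do. The other is to draw the deadline from the distribution used for the ski-rental problem by Karlin, Manasse, McGeoch and Owicki (1994).

### 2.3 Grid-Based Algorithms

A *grid* is a map $\eta:B\to B$ with finite image $G$. Its *mesh* is $\sup_x\rho(x,\eta(x))$. We consider only meshes below 2, so $\eta$ preserves supports and fixes $x_t$.

The *grid problem* is the MDP on $G$ in which control $u$ costs $g(y,u)$ and leads from $y$ to $\eta(y_u^o)$ with probability $p(y,u,o)$. Its optimal cost is denoted by $\tilde J$, and the *error* of the grid is $\|J^*-\tilde J\circ\eta\|$ in the supremum norm. A method is *robust in the strong sense*, in Bonet's terminology, if the error tends to zero with the mesh, uniformly over grids.

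The *uniform policy* chooses a uniformly random available control at each step. The first part of the following lemma uses the argument of Chatterjee et al. (2016).

**Lemma 1** *Assume (A1′). There is an integer $\ell$ such that, from every belief, the uniform policy reaches $x_t$ within $\ell$ steps with probability at least $3/4$. In particular $J^*\le2b\ell$. In a grid problem of mesh $\epsilon\le1/(2\ell)$, the corresponding probability is at least $1/2$.*

*Proof:* Under the uniform policy, the pair (state, support) is a finite Markov chain. Fix a pair $(i,A)$ with $i\in A$. By (A1′), some policy reaches the support $\{t\}$ almost surely from a belief with support $A$. It also does so conditionally on the initial state being $i$. Hence the absorbing pair $(t,\{t\})$ is accessible from every pair, and $\ell$ exists.

Let $f_k(x)$ be the probability of not reaching $x_t$ within $k$ steps. On the beliefs with a given support, $f_k$ is linear with coefficients in $[0,1]$. So $|f_k(x)-f_k(\eta(x))|\le\epsilon/2$. By induction on $k$, the same probability in the grid problem is at most $f_k+k\epsilon/2$. □

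## 3. The Modulus of Continuity

For $m\ge1$, define the weights
$$w_0=q^{m-1},\qquad w_k=(1-q)q^{m-1-k}\quad(1\le k<m).$$

**Lemma 2** *The weights sum to one, and for all reals $\sigma_0,\dots,\sigma_{m-1}$,*
$$\sum_{k<m}w_k\Big(D\sigma_k-a\sum_{j=k}^{m-1}\sigma_j\Big)=Dq^m\sigma_0 .$$

*Proof:* We have $\sum_{k\le j}w_k=q^{m-1-j}$. So the coefficient of $\sigma_j$ is $Dw_j-aq^{m-1-j}$. Since $a=D(1-q)$, this is $0$ for $j\ge1$ and $Dq^m$ for $j=0$. □

Let $W_k=b\sum_{j<k}\alpha^j+\alpha^kD$ be the discounted cost of paying $b$ for $k$ steps and then paying $D$. Put $\beta=b-(1-\alpha)D\ge0$, so that $W_k-W_{k-1}=\beta\alpha^{k-1}$. For $0\le\tau<1$ define
$$\begin{aligned}
\omega_m(\tau)&=(1-\tau)Dq^m+\tau\sum_{k<m}w_kW_k\\
&=(1-\tau)Dq^m+\tau D+\tau\beta\sum_{k=1}^{m-1}\alpha^{k-1}(1-q^{m-k}),\\
\omega(\tau)&=\inf_{m\ge1}\omega_m(\tau).
\end{aligned}$$
These functions are nondecreasing in $\tau$. Our main result identifies $\omega$ as the worst-case modulus.

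**Theorem 3** *Let $\alpha\in(0,1]$, $0<a\le b$, $a<D$, $(1-\alpha)D\le b$ and $0<\tau<1$.*

*(i) In every POMDP with these parameters, all $x,y\in B$ with $\rho(x,y)\le2\tau$ satisfy*
$$|J^*(x)-J^*(y)|\le\omega(\tau).$$
*They also satisfy, for every $m\ge1$,*
$$|J^*(x)-J^*(y)|\le Dq^m\min\{s(x),s(y)\}+\tau(D+bm).\tag{3}$$

*(ii) The supremum of $|J^*(x)-J^*(y)|$ over these problems and pairs of beliefs equals $\omega(\tau)$.*

**Remarks:** The usual Lipschitz argument applies at $x$ a policy that is optimal at $y$. It fails at $\alpha=1$, because that policy may be very expensive from a state that is unlikely under $y$. We stop the policy at a deadline and replan. By Lemma 2, the random deadline has a price that can be bounded independently of when the policy would have reached the goal. The lower bound reverses this argument and builds a problem in which all useful deadlines are equally expensive.

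*Proof of Theorem 3(i):* By monotonicity we may assume $\rho(x,y)=2\tau$. Let $A$ be the common support, and let $z=\min\{x,y\}/(1-\tau)$, with the minimum taken coordinatewise. Then $z$ is a belief with support $A$, and (1) gives
$$J^*(y)\ge(1-\tau)J^*(z).\tag{4}$$

Take $\pi\in\Pi_A$ with finite cost from $z$. Let $i_k,u_k$ be the states and controls when $\pi$ is run from $z$, and put
$$\sigma_k=\alpha^kP(i_k\ne t),\qquad R_k=E\sum_{j\ge k}\alpha^jg(i_j,u_j)\ \ge\ a\sum_{j\ge k}\sigma_j .$$

Starting from $x$, follow $\pi$ for $k$ steps and then act optimally. By (2), the cost is at most $\sum_i x(i)\phi_k(i)$, where
$$\phi_k(i)=E_\pi\Big[\sum_{j<k}\alpha^jg(i_j,u_j)+\alpha^kD\,\mathbf 1\{i_k\ne t\}\ \Big|\ i_0=i\Big]\le W_k .$$
We have $\sum_i z(i)\phi_k(i)=R_0+D\sigma_k-R_k$. The vector $x-(1-\tau)z$ is nonnegative and has mass $\tau$. Therefore
$$J^*(x)\le(1-\tau)(R_0+D\sigma_k-R_k)+\tau W_k .\tag{5}$$

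Average (5) with the weights $w_k$ and apply Lemma 2. Then take the infimum over $\pi$, noting that $\sigma_0=s(z)$, and use (4). This gives
$$J^*(x)-J^*(y)\le(1-\tau)s(z)\,Dq^m+\tau\sum_{k<m}w_kW_k .$$
The right side is symmetric in $x$ and $y$. The first claim follows from $s(z)\le1$. The second follows from $(1-\tau)s(z)\le\min\{s(x),s(y)\}$ and $W_k\le D+bk$. □

The lower bounds for positive costs all use one family, which we call *waiting problems*. The states are $t$, `trap`, `exit` and some *ordinary* states. There are two controls.

- `quit` is available everywhere and reveals the new state. Outside the goal it costs $c=\min\{b,D\}$. It then leads to `exit` with probability $(D-c)/(\alpha D)\in[0,1]$, and to $t$ otherwise.
- `wait` is available everywhere except at `exit`. At `trap` it costs $b$ and does not change the state. At an ordinary state it costs $a$ and leads to an ordinary state or to $t$. In the *silent* version it gives no information. In the *loud* version it reveals only whether the goal has been reached.

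Quitting repeatedly has expected discounted cost exactly $D$ from every non-goal state. Hence $J^*\le D$, and (A1′) holds when $\alpha=1$. The cost of a deterministic policy is determined by the number $k\in\{0,1,\dots,\infty\}$ of times it is prepared to wait before quitting.

*Proof of Theorem 3(ii):* Fix $0<\Delta<\omega(\tau)$ and put
$$h_k=\frac{\max\{\Delta-\tau W_k,\,0\}}{1-\tau}.$$
Let $W_\infty=\lim_kW_k=b/(1-\alpha)$, which is infinite if $\alpha=1$. Letting $m\to\infty$ in $\omega_m$ shows that $\Delta<\tau W_\infty$. So there is a first index $m$ with $h_m=0$, and $h_k=0$ for all $k\ge m$. Moreover $W_{k+1}=b+\alpha W_k$ and $(1-\alpha)\Delta\le\tau b$. Hence $h_{k+1}\le\alpha h_k$.

Set $\sigma_k=0$ for $k\ge m$, and define the earlier terms backwards by
$$\sigma_k=\frac{h_k+a\sum_{j>k}\sigma_j}{D-a},\qquad\text{so that}\qquad D\sigma_k-a\sum_{j\ge k}\sigma_j=h_k .$$
Backward induction gives $0\le\sigma_{k+1}\le\alpha\sigma_k$. We also have $\sigma_0<1$. This is clear if $m=0$. If $m\ge1$, then Lemma 2 and $\Delta<\omega_m(\tau)$ give
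$$Dq^m\sigma_0=\sum_{k<m}w_kh_k=\frac{\Delta-\tau\sum_{k<m}w_kW_k}{1-\tau}<Dq^m .$$
So there is a distribution $z$ on $\{0,\dots,m\}$ with $\alpha^k\sum_{i>k}z(i)=\sigma_k$ for all $k$.

Take the silent waiting problem with ordinary states $1,\dots,m$, in which `wait` leads from $i$ to $i-1$ and state $0$ is the goal. Let $R=a\sum_j\sigma_j$. From $z$, waiting $k$ times and then quitting costs $a\sum_{j<k}\sigma_j+D\sigma_k=R+h_k$. From `trap` it costs $W_k$.

For $0<\xi<1/2$, consider
$$\begin{aligned}
x&=(1-\tau)z+\tau(1-\xi)\mathbf 1_{\rm trap}+\tau\xi\,\mathbf 1_t,\\
y&=(1-\tau)z+\tau\xi\,\mathbf 1_{\rm trap}+\tau(1-\xi)\mathbf 1_t .
\end{aligned}$$
These beliefs have the same support, and $\rho(x,y)\le2\tau$. Since $(1-\tau)h_k+\tau W_k\ge\Delta$ for all $k\le\infty$,
$$J^*(x)\ge(1-\tau)R+(1-\xi)\Delta .$$
Taking $k=m$ gives $J^*(y)\le(1-\tau)R+\tau\xi W_m$. Let $\xi\to0$ and then $\Delta\to\omega(\tau)$. □

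**Corollary 4** *Let $\kappa=b/a$. For every $\alpha\in(0,1]$,*
$$\omega(\tau)\le\min\Big\{\frac{b\tau}{1-\alpha},\ \ D\tau\Big[1+\kappa\ln\Big(1+\frac{1-\tau}{\kappa\tau}\Big)\Big]\Big\}.$$
*For $\alpha=1$, the ratio of $\omega(\tau)$ to the second bound tends to one as $D/a\to\infty$ with $\kappa$ and $\tau$ fixed. For $\alpha<1$ and $D<a/(1-\alpha)$, the modulus $\omega(\tau)$ is strictly below the first bound for every $\tau\in(0,1)$.*

*Proof:* For $\alpha<1$ we have $W_k=W_\infty-\alpha^k(W_\infty-D)$, and so
$$\omega_m(\tau)\le\tau W_\infty+Dq^m-\tau\alpha^m(W_\infty-D).$$
This gives the first bound. It also gives the last claim, because $D<a/(1-\alpha)$ implies $q<\alpha$ and $D<W_\infty$.

Each $\omega_m$ is largest at $\alpha=1$, so assume $\alpha=1$. Put $Q=\kappa\tau$ and $P=1-\tau+Q$. Then
$$\omega_m/D=Pq^m+Q(1-q)m+\tau-Q .$$
This expression equals $1$ at $m=0$. From $m$ to $m+1$ it decreases by $(q^m-q^{m+1})(P-Q/q^m)$, a quantity that starts positive and changes sign once. Hence
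$$\begin{aligned}
\frac{\omega}{D}&=1-\sum_{m\ge0}(q^m-q^{m+1})\Big(P-\frac Q{q^m}\Big)_+\\
&\le1-\int_0^1\Big(P-\frac Qu\Big)_+du=\tau+Q\ln\frac PQ .
\end{aligned}$$
The sum is an upper Riemann sum, and it converges to the integral as $q\to1$. □

**Example:** The logarithm already occurs in a fixed problem with four states. Let $\alpha=1$, $a<D'<D$ and $q'=1-a/D'$. Take a waiting problem with one ordinary state, $1$, from which `wait` reaches the goal with probability $1-q'$. For $x_p=(1-p)\mathbf 1_1+p\mathbf 1_{\rm trap}$ and $p\to0$,
$$\begin{aligned}
J^*(x_p)&=\min_k\big\{(1-p)\big(D'+(D-D')q'^k\big)+p(D+bk)\big\}\\
&=D'+(1+o(1))\frac{b\,p\ln(1/p)}{\ln(1/q')} .
\end{aligned}$$
So $J^*$ is not Lipschitz. □

The next theorem shows that positivity of the costs can be relaxed but cannot be removed.

**Theorem 5** *Let $\alpha=1$, assume (A1′), and allow costs in $[0,b]$.*

*(i) Suppose that no policy, started in a state $i\ne t$, surely avoids both the goal and all positive costs. Then $|J^*(x)-J^*(y)|\le C\rho\ln(4/\rho)$, where $\rho=\rho(x,y)$ and $C$ depends on the problem.*

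*(ii) Let $\psi$ be any positive function with $\psi(\rho)\to0$ as $\rho\to0$. There is a problem with nine states, costs in $\{0,1\}$ and $J^*\le1$ for which*
$$\sup_{x\ne y}\frac{|J^*(x)-J^*(y)|}{\psi(\rho(x,y))}=\infty .$$

*Proof:* (i) Lemma 1 and the bound $J^*\le Ds$ do not use positivity. Take $D\ge1$.

By König's lemma there is an $M$ such that every deterministic $M$-step policy, from every $i\ne t$, has a positive probability of paying a positive cost or reaching $t$. There are finitely many such policies. So their expected cost plus their probability of reaching $t$ is at least some $c\in(0,1]$. In the notation of the proof of Theorem 3(i), conditioning on the history and the state at time $j$ gives
$$(R_j-R_{j+M})+(\sigma_j-\sigma_{j+M})\ge c\,\sigma_j .$$
Summing over $j\ge k$ yields $M(R_k+\sigma_k)\ge c\sum_{j\ge k}\sigma_j$. Hence
$$D\sigma_k-R_k\le(D+1)\sigma_k-\frac cM\sum_{j\ge k}\sigma_j .$$
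Insert this in (5), and apply Lemma 2 with $c/M$ and $D+1$ in place of $a$ and $D$. We obtain (3) with these parameters. Now choose $m$ of order $\ln(4/\rho)$.

(ii) The states are $t$ and the pairs $(c,j)$ with $c\in\{0,1\}$ and $j\in\{-1,0,1,*\}$. There are three controls and no preconditions.

- `quit` leads to $t$. It costs $0$ if $j=0$ and $1$ otherwise.
- The controls $u_1$ and $u_2$ cost $c$ and leave $c$ unchanged. If $j=*$, both draw a new $j\in\{-1,0,1\}$ with probability proportional to $e^{j/2}$. Otherwise $u_i$ keeps $j$ with probability $e^{j\theta_i-2}$ and replaces it by $*$ with the remaining probability.

Here $\theta_2=-1$, and $\theta_1=\theta\in(0,1)$ is an irrational number chosen below. The agent observes only whether $j=*$. Clearly (A1′) holds and $J^*\le1$.

Let $x_p$ be the belief with $j=*$ and $P(c=1)=p\in(0,1)$. The history is independent of $c$, so each use of $u_1$ or $u_2$ has expected cost $p$. Suppose that a draw is followed by $k$ uses of $u_1$ and $k'$ uses of $u_2$, with no $*$ observed. The posterior of $j$ is then proportional to $e^{j\varphi}$, where $\varphi=\frac12+k\theta-k'$. Quitting at that point has expected cost
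$$f(\varphi)=1-\frac1{1+2\cosh\varphi}\in[\tfrac23,1).$$
Since $\theta$ is irrational, $\varphi$ can be made arbitrarily close to $0$. Repeating a fixed sequence of controls until it runs without a $*$ takes finite expected time. Therefore $J^*(x_p)\to2/3$ as $p\to0$.

For odd $Q$, let $\gamma_Q=f(1/(4Q))-2/3>0$. Choose $p_Q\in(0,1)$ so that $\psi\le\gamma_Q/Q$ on $(0,2p_Q]$. By Baire's theorem there is an irrational $\theta\in(0,1)$ such that, for infinitely many odd $Q$, some integer $P$ satisfies $|\theta-P/Q|<p_Q/(4Q)$.

Fix such a $Q$. The number $\frac12+kP/Q$ is at distance at least $1/(2Q)$ from the integers. So $|\varphi|\ge1/(4Q)$ whenever $k\le1/p_Q$. From $x_{p_Q}$, a history that quits after at most $1/p_Q$ steps therefore has conditional expected cost at least $2/3+\gamma_Q$. Any longer history has conditional expected cost at least $1$. Thus $J^*(x_{p_Q})\ge2/3+\gamma_Q$. Comparing $x_{p_Q}$ with $x_p$ for sufficiently small $p$ gives a ratio of at least $Q/2$. □

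## 4. Grid-Based Algorithms without Discounting

From now on $\alpha=1$, the costs outside the goal lie in $[a,b]$, and (A1′) holds. The next theorem shows that solving the grid problem is robust in the strong sense, and gives the rate.

**Theorem 6** *Let $\eta$ be any grid of mesh at most $\epsilon$, and let $K=\lceil\ln(2/\epsilon)/\ln(1/q)\rceil$.*

*(i) If the goal is visible and $\theta=\omega(\epsilon/2)/a<1$, then*
$$\frac{J^*}{1+\theta}\le\tilde J\circ\eta\le\frac{J^*}{1-\theta}.$$
*In particular, as $\epsilon\to0$,*
$$\|J^*-\tilde J\circ\eta\|\le(1+o(1))\,\frac{bD}{2a}\,\epsilon K .$$

*(ii) In general, as $\epsilon\to0$,*
$$\|J^*-\tilde J\circ\eta\|\le\frac b4\,\epsilon K^2+O(\epsilon K\ln K).$$

*The implicit constants depend only on $a$, $b$, $D$ and, in (ii), on $\ell$.*

*Proof:* Put $\delta=\epsilon/2$. Then $q\delta<q^K\le\delta$ and $\omega(\delta)\le\delta(2D+bK)$.

(i) The function $\hat J=\tilde J\circ\eta$ is the limit of the iterates of $\hat TJ=(TJ)\circ\eta$ from zero, and $\hat T\hat J=\hat J$. All these functions vanish at $x_t$. At every other belief each control costs at least $a$. For $x\ne x_t$, Bellman's equation and Theorem 3 therefore give
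$$\begin{aligned}
\hat T(cJ^*)(x)&\le cJ^*(x)+a\,(1-c(1-\theta))&&\text{if }c\ge1,\\
\hat T(cJ^*)(x)&\ge cJ^*(x)+a\,(1-c(1+\theta))&&\text{if }0\le c\le1 .
\end{aligned}$$
The first line, with $c=1/(1-\theta)$, shows by induction that all iterates are at most $cJ^*$.

Now let $c\in[0,1]$ be the largest number with $\hat J\ge cJ^*$. If $c<1/(1+\theta)$, then the second line and $J^*\le D$ show that $c$ can be increased, a contradiction. So the error is at most $D\theta/(1-\theta)$, which gives the asymptotic bound.

(ii) Fix $x\in B$ and run a policy in the grid problem from $y_0=\eta(x)$. Let $y_k$ be the grid points visited and $u_k$ the controls. Let $y_k^-$ be the belief that was rounded to $y_k$, so that $y_0^-=x$. Define
$$c_k=E\,g(y_k,u_k),\qquad V_k=E\,J^*(y_k),\qquad d_k=E\,|J^*(y_k)-J^*(y_k^-)| .$$
By (2) and Theorem 3, we have $c_k\ge(1-q)V_k$ and $d_k=O(\delta K)$.

The bound on $d_k$ improves if
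$$E\,s(y_k)=O(K^2q^k)\qquad(0\le k\le K).\tag{6}$$
In that case, apply (3) with $m=K-k+\lceil2\ln K/\ln(1/q)\rceil$. We get
$$d_k\le b\delta(K-k)+O(\delta\ln K),\qquad \Gamma:=\sum_{k=0}^Kd_k\le\frac b2\delta K^2+O(\delta K\ln K).\tag{7}$$

*Upper bound on $\tilde J$.* For the first $K$ steps, use controls that are greedy for $J^*$. Then
$$V_{k+1}\le V_k-c_k+d_{k+1}\le qV_k+d_{k+1}.$$
It follows that $V_k\le Dq^k+O(\delta K)$. Since $s\le J^*/a$, condition (6) holds, and so does (7). Using (7) in the same recursion gives
$$\sum_{k<K}c_k\le J^*(x)+\Gamma,\qquad V_K\le Dq^K+\sum_{k=1}^Kq^{K-k}d_k=O(\delta\ln K).$$

After step $K$, use the uniform policy. By Lemma 1, $P(y_{K+j}\ne x_t)\le2^{-\lfloor j/\ell\rfloor}$. A Bayesian update does not increase the expectation of $s$. Rounding increases $s$ by at most $\delta$, and it leaves $x_t$ unchanged. Hence
$$E\,s(y_{K+j})\le\min\{V_K/a+2\ell\delta,\ 2^{-\lfloor j/\ell\rfloor}\}.$$
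Summing over $j$ and using (2), the remaining cost is $O(\delta K\ln K)$. Therefore
$$\tilde J(\eta(x))\le J^*(x)+\frac b2\delta K^2+O(\delta K\ln K).$$

*Lower bound on $\tilde J$.* Now use an optimal stationary policy of the grid problem, and let $\tilde V_k=E\,\tilde J(y_k)$. The upper bound and Theorem 3 give $\tilde J\le J^*+O(\delta K^2)$ on $G$. So
$$\tilde V_{k+1}=\tilde V_k-c_k\le q\tilde V_k+O(\delta K^2).$$
Since $s\le\tilde J/a$ on $G$, (6) and (7) hold for this policy as well.

Bellman's equation gives $V_k\le c_k+V_{k+1}+d_{k+1}$. Hence $f_k=J^*(x)-\sum_{j<k}c_j$ satisfies $f_k\le V_k+\Gamma$ for $k\le K$. Consequently
$$f_{k+1}=f_k-c_k\le f_k-(1-q)V_k\le qf_k+(1-q)\Gamma .$$
We conclude that $J^*(x)-\tilde J(\eta(x))\le f_K\le Dq^K+\Gamma$. □

**Theorem 7** *For all $0<a\le b$ and $D>a$, neither of the constants $bD/(2a)$ and $b/4$ in Theorem 6 can be lowered, even for problems with four states.*

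*Proof:* Use the Example of Section 3. Let $B$ have the supports $\{t\}$, $\{\mathrm{exit}\}$ and $A$. Here $A=\{1,\mathrm{trap}\}$ in the loud version, whose goal is visible, and $A=\{1,\mathrm{trap},t\}$ in the silent version.

Suppose that on the beliefs with support $A$ the grid satisfies, coordinatewise,
$$\eta(x)\ge(1-\delta)x+\delta'\mathbf 1_{\rm trap},\tag{8}$$
where $0<\delta'\le\delta$ and $\delta\to0$. Choose $x$ with support $A$ such that $x(1)\ge1-\delta$ and $J^*(x)\le D'+\delta$.

Start the grid problem at $\eta(x)$. Let $y_k$ be the grid point with support $A$ reached after $k$ waits, multiplied by the probability of reaching it. Write $|y_k|$ for its mass. By (8) and induction,
$$y_k(1)\ge(1-\delta)^{k+2}q'^k,\qquad y_k(\mathrm{trap})\ge(1-\delta)^k\,\delta'\sum_{j\le k}|y_j| .$$
In the silent version $|y_j|=1$, and in the loud version $|y_j|\ge y_j(1)$.

In the grid problem, waiting $k$ times and then quitting costs at least
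$$\Big[a\sum_{j<k}y_j(1)+D\,y_k(1)\Big]+b\sum_{j<k}y_j(\mathrm{trap}),$$
where the term $D\,y_k(1)$ is omitted if $k=\infty$. The bracket is at least $D'+(D-D')q'^k-O(\delta)$, uniformly in $k$.

Let $K'$ be the largest integer with $q'^{K'}\ge\delta\ln^3(1/\delta)$, so that $K'\sim\ln(1/\delta)/\ln(1/q')$. If $k\le K'$, the bracket exceeds $D'$ by $\Omega(\delta\ln^3(1/\delta))$. If $k>K'$, the last sum contains all the terms with $j\le K'$. In both cases,
$$\tilde J(\eta(x))-J^*(x)\ge(1-o(1))\,b\,\delta'\cdot\begin{cases}K'D'/a&\text{(loud),}\\ K'^2/2&\text{(silent).}\end{cases}\tag{9}$$

It remains to construct a suitable grid. Take $\delta=\epsilon/2$ and $\delta'=\delta-\delta^2$. Round each coordinate of the right side of (8) up to a multiple of $\delta^2/3$. The total mass is still at most one, and we put the remainder on `trap`. This defines a finite grid that preserves supports. Its mesh is at most $\epsilon$, because $\eta(x)\ge(1-\delta)x$. Finally, take $D'$ arbitrarily close to $D$ in (9). □

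## 5. Real-Time DP for SSPs in Belief Space

Bonet's second algorithm uses a grid $\eta_L$ with $L$ levels. Each positive coordinate $x(i)$ is replaced by the integer closest to $1+Lx(i)$, and the result is normalized. That integer lies between $Lx(i)+\frac12$ and $Lx(i)+\frac32$. So, with $\lambda=1+3n/(2L)$, every $i$ in the support of $x$ satisfies
$$\eta_L(x)(i)\ge\frac1\lambda\Big(x(i)+\frac1{2L}\Big),\qquad\eta_L(x)(i)\ge\frac1{\lambda L}.\tag{10}$$
In particular, the mesh is at most $3n/L$.

The algorithm applies Real-Time Dynamic Programming to the grid problem, starting from a belief $x_0$. It stops when it has a set $G_0\subseteq G$ containing $\eta_L(x_0)$, controls $\mu$ under which $G_0$ is closed, and values $J$ whose Bellman residual on $G_0$ is at most a tolerance $r$. In particular,
$$g(y,\mu(y))+\sum_op(y,\mu(y),o)\,J\big(\eta_L(y^o_{\mu(y)})\big)\le J(y)+r\qquad(y\in G_0).\tag{11}$$
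If the initial heuristic is admissible for the grid problem, as the zero heuristic is, then $0\le J\le\tilde J$.

The output is a *policy graph*. At node $y$ it applies $\mu(y)$, and on observing $o$ it moves to $\eta_L(y^o_{\mu(y)})$. Accurate values do not by themselves imply that such a graph performs well in the real system.

**Example:** Take the loud problem of Section 3 with $a=1$, $D'=2$ and $b=D=3$. An unsuccessful wait takes $x_p$ to $x_{2p/(1+p)}$. For small $p$, consider a nearest-point grid that contains $x_p$ and no other $x_{p'}$ with $0<p'<4p$. Its mesh can be $O(p)$. The update of $x_p$ is rounded back to $x_p$. In the grid problem it is then optimal to wait forever, at cost $2/(1-p)<3$. In the real system this policy has infinite expected cost. □

The grid $\eta_L$ avoids this failure because, by (10), it never reduces a probability by more than the factor $\lambda$.

**Theorem 8** *Suppose that $0\le J\le\tilde J$ on $G_0$ and that (11) holds with $r\le a/L^2$. Let $C(x_0)$ be the expected cost of the policy graph in the real system. For all sufficiently large $L$, the policy graph brings the system to the goal with probability one. Moreover, uniformly in $x_0$,*
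$$C(x_0)-J^*(x_0)=O\Big(\frac{\ln^2L}{L}\Big),\qquad|J(\eta_L(x_0))-J^*(x_0)|=O\Big(\frac{\ln^2L}{L}\Big).$$
*If the goal is visible, both bounds improve to $O(\ln L/L)$. In each case the order of the bound on the values cannot be improved.*

*Proof:* Let $E_L=\ln^2L/L$ in general, and $E_L=\ln L/L$ if the goal is visible. By Theorems 3 and 6 and by (2), $\tilde J(y)\le Ds(y)+O(E_L)$ on $G$. A grid point $y\ne x_t$ has $s(y)\ge1/(\lambda L)$ by (10), and it has $s(y)=1$ if the goal is visible. For these points, therefore,
$$\tilde J(y)\le\Lambda\,g(y,u),\qquad r\le\frac\lambda L\,g(y,u),$$
where $\Lambda=O(\ln^2L)$ in general and $\Lambda=O(1)$ if the goal is visible. Put $\zeta=\lambda/L+(\lambda-1)\Lambda=O(E_L)$, and take $L$ so large that $\zeta<1$.

Let $\Sigma(y)$ be the sum in (11), and write $g(y)=g(y,\mu(y))$. For $y\in G_0\setminus\{x_t\}$ we have $\Sigma(y)\le J(y)-(1-\lambda/L)g(y)\le\Lambda g(y)$. Hence
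$$\lambda\Sigma(y)\le J(y)-(1-\zeta)g(y).\tag{12}$$

The current node always has the same support as the true belief, so the graph respects the preconditions. Let $v_y^k(i)\ge0$ be its real expected cost over $k$ steps from node $y$ and state $i$. Put $F_k(y)=\sum_iy(i)v^k_y(i)$. With $u=\mu(y)$,
$$\begin{aligned}
F_{k+1}(y)&=g(y)+\sum_op(y,u,o)\sum_iy_u^o(i)\,v^k_{\eta_L(y_u^o)}(i)\\
&\le g(y)+\lambda\sum_op(y,u,o)\,F_k(\eta_L(y_u^o)),
\end{aligned}$$
where the inequality uses (10). We have $F_0=0$ and $F_k(x_t)=0$. So (12) gives $F_k\le J/(1-\zeta)$ on $G_0$ by induction.

Apply (10) to $x_0$ and let $k\to\infty$. This gives
$$J^*(x_0)\le C(x_0)\le\frac{\lambda}{1-\zeta}\,J(\eta_L(x_0))\le\frac\lambda{1-\zeta}\big(J^*(x_0)+O(E_L)\big).$$
Both bounds follow, since $\lambda/(1-\zeta)=1+O(E_L)$. The cost $C(x_0)$ is finite and $a>0$, so the goal is reached almost surely.

For sharpness, take $G_0=G$, $J=\tilde J$ and an optimal $\mu$. By (10), the grid $\eta_L$ satisfies (8) with $\delta=1-1/\lambda$ and $\delta'=1/(2\lambda L)$. Then (9) gives errors of order $\ln L/L$ in the loud problem and $\ln^2L/L$ in the silent one. □

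## 6. Conclusions

We have replaced Bonet's Hölder estimate by the exact worst-case modulus of continuity, for every discount factor up to and including one. Without discounting the modulus is log-Lipschitz. It yields strong robustness with sharp rates and leading constants, and it shows that a hidden goal costs one additional logarithmic factor in the worst case. It also yields a performance guarantee for the policy graphs of the real-time algorithm.

Three questions remain. The extremal problems of Theorem 3 use more states as $\tau\to0$, and we do not know the exact modulus for a fixed number of states. We have not shown that the bound on the policy loss in Theorem 8 is sharp. Finally, Theorem 8 concerns search in the grid problem itself. It does not cover RTDP-Bel, which propagates exact beliefs and rounds them only to index its table.

## References

Asadi, A., Chatterjee, K., & Lurie, D. (2026). The complexity of approximating the value in revealing POMDPs with long-run average objectives. arXiv:2609.01099.

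Bertsekas, D. (1995). *Dynamic Programming and Optimal Control* (2 Vols). Athena Scientific.

Bonet, B. (2002). An ε-optimal grid-based algorithm for Partially Observable Markov Decision Processes. In *Proc. 19th International Conf. on Machine Learning*, pp. 51–58.

Bonet, B. (n.d.). New grid-based algorithms for Partially Observable Markov Decision Processes: Theory and practice. Manuscript, University of California, Los Angeles.

Bonet, B., & Geffner, H. (2009). Solving POMDPs: RTDP-Bel vs. point-based algorithms. In *Proc. IJCAI-09*.

Chatterjee, K., Chmelík, M., Gupta, R., & Kanodia, A. (2016). Optimal cost almost-sure reachability in POMDPs. *Artificial Intelligence*, *234*. arXiv:1411.3880.

Gale, D., Klee, V., & Rockafellar, R. T. (1968). Convex functions on convex polytopes. *Proc. American Mathematical Society*, *19*, 867–873.

Hansen, E. (2011). Suboptimality bounds for stochastic shortest path problems. In *Proc. UAI-11*. arXiv:1202.3729.

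Horák, K., Bošanský, B., & Chatterjee, K. (2018). Goal-HSVI: Heuristic search value iteration for Goal-POMDPs. In *Proc. IJCAI-18*, pp. 4764–4770.

Hsu, D., Lee, W. S., & Rong, N. (2007). What makes some POMDP problems easy to approximate? In *Advances in Neural Information Processing Systems 20*.

Kara, A. D., & Yüksel, S. (2024). Partially observed optimal stochastic control: Regularity, optimality, approximations, and learning. arXiv:2412.06735.

Karlin, A., Manasse, M., McGeoch, L., & Owicki, S. (1994). Competitive randomized algorithms for nonuniform problems. *Algorithmica*, *11*, 542–571.

Patek, S. (2001). On partially observed stochastic shortest path problems. In *Proc. 40th IEEE Conf. on Decision and Control*.

Pineau, J., Gordon, G., & Thrun, S. (2006). Anytime point-based approximations for large POMDPs. *Journal of Artificial Intelligence Research*, *27*, 335–380.

Smallwood, R., & Sondik, E. (1973). The optimal control of partially observable Markov processes over a finite horizon. *Operations Research*, *21*, 1071–1088.
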